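# How Many Outputs Does a Convex Asymmetric Loss Function Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

An asymmetric loss function tolerates label noise because its noisy conditional risk is minimized at the same point as the loss of the clean label. Existing asymmetric losses use about one output per class, however clean the labels are. We determine how many outputs are needed. Suppose that there are $k$ classes and that the true label is more than $c$ times as likely as each wrong label. For convex losses that are differentiable at the codewords of the other classes, the least number of outputs is $k/\lfloor c\rfloor+O_c(1)$. For integer $c$ it lies between $k/c-3$ and $\lceil k/c\rceil$. For arbitrary convex losses there is a sharp threshold: no output can be saved when $c\le 3/2$, and a constant fraction can be saved when $c>3/2$. A single output suffices exactly when $c\ge 1/(2\sin\frac{\pi}{4k-2})$. Finally, calibration alone can be achieved with markedly fewer outputs, so these bounds measure a cost of asymmetry itself.

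## 1 Introduction

A common defence against wrong labels is a loss whose risk minimizer is unaffected by them. Symmetric losses such as the mean absolute error (MAE) have this property (Ghosh et al., 2017). Zhou et al. (2021) introduced the larger family of *asymmetric* losses, for which the term of largest weight alone determines the minimizer of a weighted risk. They measured noise by its *clean level*, the least ratio between the probability of the true label and that of a wrong one. A higher clean level permits a more curved loss, which led to their convex losses AGCE, AUL and AEL. Wang et al. (2025) and Hu and Ma (2026) give further constructions. All of these losses act on the probability simplex, of dimension $k-1$.

We ask whether a higher clean level also permits a lower dimension. Without convexity the question is trivial, since the 0-1 loss can be placed on a line.

Dimension has been studied for other requirements. A convex loss calibrated for all label distributions needs $k-1$ outputs (Ramaswamy and Agarwal, 2016). Finocchiaro et al. (2020) study the dimension of *embeddings*, which, like asymmetric losses, assign a fixed optimal point to each decision, again for all distributions. If one label holds a majority, about $\log_2k$ outputs suffice for the square loss (Agarwal and Agarwal, 2015; Nueve et al., 2024). In that case any norm-based loss is minimized at the majority label's point (Witzgall, 1964; see Comăneci and Plastria, 2023). Zhang and Scott (2023) obtain low dimension from an additive margin.

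These results leave the range $1<c<k-1$ open. A clean level guarantees a majority only above $k-1$, and a constant clean level allows an additive margin of order $1/k$. Our contributions are the following.

- We construct a convex asymmetric loss with $\lceil k/\lfloor c\rfloor\rceil$ outputs. We prove that it is optimal up to an additive term independent of $k$, within a class that contains all differentiable convex losses.
- For arbitrary convex losses, we prove that the dimension has order $k/c$ and that savings begin exactly above $c=3/2$.
- We find the exact clean level at which one output suffices, and use it to separate asymmetry from calibration.

## 2 Preliminaries

### 2.1 Risk Minimization

Let $k\ge2$, and let predictions lie in a convex set $\mathcal C\subseteq\mathbb R^d$. We call $d$ the *number of outputs*. A *convex loss* consists of functions $L_i=L(\cdot,i)$, $i\in[k]$, that are convex on an open convex neighbourhood of $\mathcal C$. Each $L_i$ has a unique minimizer $v_i$ in $\mathcal C$, the *codeword* of class $i$, and the codewords are distinct. We normalize $L_i(v_i)=0$ and write
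$$D_{it}=L_i(v_t),$$
which is positive for $i\ne t$. The setting of Zhou et al. (2021) is the simplex with one-hot codewords. The clean risk is $R_L(f)=\mathbb E\,L(f(\mathbf x),y)$. We write $x_\pm=\max(\pm x,0)$.

### 2.2 Label Noise Model

The true label $y=y(\mathbf x)$ is replaced by $i\neq y$ with probability $\eta_{\mathbf x,i}$ and kept with probability $1-\eta_{\mathbf x}$. The risk under the noisy labels is $R_L^\eta(f)$. The clean level is $\inf_{\mathbf x,\,i\ne y}(1-\eta_{\mathbf x})/\eta_{\mathbf x,i}$. We assume only a lower bound on it.

### 2.3 Asymmetric Loss Functions

**Definition 1.** Let $c\ge1$. A loss is *$c$-asymmetric* if $v_t$ is the unique minimizer of $\sum_iw_iL_i$ over $\mathcal C$ whenever $w\ge0$ and $w_t>c\max_{i\ne t}w_i$.

The case $c=1$ is the complete asymmetry of Zhou et al. (2021).

**Definition 2.** A convex loss is *regular* if $L_i$ is differentiable at $v_t$ for all $t\ne i$.

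MAE and the convex members of the AGCE, AUL and AEL families are regular. So is $\|u-v_i\|_2$. Let $d_{\rm cvx}(k,c)$ be the least number of outputs of a $c$-asymmetric convex loss, and $d_{\rm reg}(k,c)$ the least number for a regular one. MAE shows that $d_{\rm cvx}\le d_{\rm reg}\le k-1$.

## 3 The Dimension of Asymmetric Loss Functions

We first turn asymmetry into an inequality and construct a loss that satisfies it. We then give matching lower bounds, examine losses that are not regular, and compare with calibration. All proofs are in the supplementary material.

### 3.1 A Low-Dimensional Asymmetric Loss

**Lemma 1.** *A convex loss is $c$-asymmetric if and only if*
$$\sum_i\big(D_{it}-L_i(u)\big)_+\le c\,L_t(u)\qquad\text{for all }t\in[k],\ u\in\mathcal C.\tag{1}$$
*In that case, for all $w\ge0$,*
$$\sum_iw_i\big(L_i(u)-D_{it}\big)\ge\big(w_t-c\max_{i\ne t}w_i\big)L_t(u).$$

The last inequality gives noise tolerance with an excess risk bound. If $1-\eta_{\mathbf x}-c\max_{i\ne y}\eta_{\mathbf x,i}\ge\gamma>0$ for all $\mathbf x$, and $f^*(\mathbf x)=v_{y(\mathbf x)}$, then
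$$R_L(f)\le\big(R^\eta_L(f)-R^\eta_L(f^*)\big)/\gamma.$$

Let $m=\lfloor c\rfloor$ and $g=\lceil k/m\rceil$. Name the classes by distinct pairs $(j,a)\in[g]\times[m]$, where $j$ is the *group*. A prediction consists of a probability vector $p$ on the groups and one number $\xi\in[1,m]$ shared by all groups. This makes $g$ outputs. Define
$$L_{(j,a)}(p,\xi)=(1-p_j)+\max\{1-p_j,\ |\xi-a|/m\}.\tag{2}$$

**Theorem 1 (Sufficiency).** *The loss (2) is convex, regular and $c$-asymmetric. Hence $d_{\rm reg}(k,c)\le\lceil k/\lfloor c\rfloor\rceil$. If $c$ is not an integer, there is also an infinitely differentiable $c$-asymmetric convex loss with $g-1+\lceil\log_2m\rceil$ outputs.*

### 3.2 Optimality

The first lower bound is uniform in both parameters.

**Theorem 2 (Necessity).** *For all $k\ge2$ and $c\ge1$, $\ d_{\rm reg}(k,c)\ge k/c-3$.*

For integer $c$, the loss (2) therefore wastes at most three outputs. For other $c$, it makes no use of the fractional part. The next theorem shows that no regular loss can use that part to save more than a bounded number of outputs.

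**Theorem 3 (Integrality).** *Let $\delta=\lfloor c\rfloor+1-c$. Then*
$$d_{\rm reg}(k,c)\ge\frac{k}{\lfloor c\rfloor}-\frac{1100\,c^9}{\delta^2}.$$

**Corollary 1.** *For every fixed $c\ge1$, $\ d_{\rm reg}(k,c)=k/\lfloor c\rfloor+O_c(1)$.*

**Remark.** For large $k$, the dimension per class is a staircase in the clean level. At level $1.99$ a regular loss needs $k-O(1)$ outputs, while at level $2$ it needs only $\lceil k/2\rceil$. We have not optimized the constant in Theorem 3.

### 3.3 Losses That Are Not Regular

A kink of $L_i$ at another class's codeword helps to hold the minimizer there. This changes the answer, by at most a constant factor.

**Theorem 4 (Arbitrary convex losses).**

1. *For all $k$ and $c$, $\ d_{\rm cvx}(k,c)\ge(k-1)/\lfloor2c\rfloor$.*
2. *If $c\le3/2$, then $d_{\rm cvx}(k,c)=k-1$.*
3. *If $c>3/2$, then $\limsup_{k\to\infty}d_{\rm cvx}(k,c)/k<1$. For each $\varepsilon>0$, this limit superior is at most $1/2+\varepsilon$ for some $c<2$.*

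Thus savings proportional to $k$ begin above $3/2$ for convex losses, and at $2$ for regular ones. In particular, regularity cannot be dropped from Theorem 3.

### 3.4 One Output and the Cost of Asymmetry

**Theorem 5 (One output).** *A $c$-asymmetric convex loss with one output exists if and only if*
$$c\ge c_k:=\frac1{2\sin\frac\pi{4k-2}}.$$
*With $\theta=\pi/(2k-1)$, the level $c_k$ is attained on $[1,k]$ by the regular loss*
$$L_i(u)=\cos\big((i-\tfrac12)\theta\big)\,(u-i)_++\sin\big((i-1)\theta\big)\,(i-u)_+.$$

Here $c_2=1$, $c_3$ is the golden ratio, and $c_k\sim2k/\pi$. The absolute loss $|u-i|$ needs level $k-1$.

Calibration asks only that near-minimizers be decoded correctly. Call a loss *$c$-calibrated* if there is a link $\psi:\mathcal C\to[k]$ such that, whenever $w\ge0$ and $w_t>c\max_{i\ne t}w_i$,
$$\inf_{u:\,\psi(u)\ne t}\sum_iw_iL_i(u)>\inf_u\sum_iw_iL_i(u).$$

**Theorem 6 (Calibration).** *If $q\ge2$ and $c>c_q$, there is an infinitely differentiable $c$-calibrated convex loss with $\lceil(k-1)/(q-1)\rceil$ outputs.*

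For $c_3<c<2$, smooth calibrated losses need at most $k/2$ outputs, whereas smooth asymmetric losses need $k-O_c(1)$. If $k\to\infty$ and then $c\to\infty$, the ratio between the two dimensions is at least $\pi/2-o(1)$. Hence Theorems 2 and 3 cannot follow from any lower bound for calibration.

## 4 Application to Benchmark Noise Levels

We evaluate the bounds at clean levels from the CIFAR-100 experiments of Zhou et al. (2021), where $k=100$. Each entry concerns a convex loss that must be asymmetric on every noise model with that clean level. These are statements about risk minimizers, and we report no training experiments.

| Noise | Clean level | Outputs |
|---|---|---|
| Pair flipping, rate 0.4 | $1.5$ | 99 are necessary (Theorem 4) |
| Pair flipping, rate 0.3 | $7/3$ | 50 suffice (Theorem 1) |
| Symmetric, rate 0.8 | $24.75$ | 5 suffice (Theorem 1) |
| Symmetric, rate 0.6 | $66>c_{100}\approx63.3$ | 1 suffices (Theorem 5) |

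## 5 Conclusion

A regular convex asymmetric loss needs one output for every $\lfloor c\rfloor$ classes, up to an additive term independent of $k$, and an explicit loss attains this. For arbitrary convex losses we have determined the order of the dimension and the threshold at which it first drops. The exact leading constant of $d_{\rm cvx}$ for $c>3/2$ remains open.

---

# Supplementary Materials

## A The Asymmetric Condition and Sufficiency

**Proof of Lemma 1.** Suppose that $L$ is $c$-asymmetric, and fix $t$ and $u$. Take $w_t=c'>c$. For $i\ne t$, take $w_i=1$ if $D_{it}>L_i(u)$ and $w_i=0$ otherwise. Optimality of $v_t$ gives (1) with $c'$ in place of $c$. Let $c'\downarrow c$.

Conversely, assume (1) and put $W=\max_{i\ne t}w_i$. Then
$$\sum_iw_i(L_i(u)-D_{it})\ge w_tL_t(u)-W\sum_i(D_{it}-L_i(u))_+\ge(w_t-cW)L_t(u).$$
This is positive when $w_t>cW$ and $u\ne v_t$. ∎

We record two consequences. Taking $u=v_s$ in (1) gives
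$$\sum_i(D_{it}-D_{is})_+\le cD_{ts},\qquad\text{and in particular}\qquad D_{st}\le cD_{ts}.\tag{3}$$

For a regular loss, let $M_i^t$ be the affine function tangent to $L_i$ at $v_t$ when $i\ne t$, and let $M_t^t=0$. Then $M_i^t\le L_i$ on $\mathcal C$. Apply (1) at $u=v_t+\varepsilon(v_s-v_t)$, where $L_t(u)\le\varepsilon D_{ts}$. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives
$$\sum_i\big(D_{it}-M_i^t(v_s)\big)_+\le cD_{ts}.\tag{4}$$
This is the only use of regularity in the lower bounds.

**Proof of Theorem 1.** The loss (2) is convex, with codewords $(e_j,a)$. At any other class's codeword the two arguments of the maximum differ, and the larger is locally affine. So the loss is regular.

Fix $t=(j,a)$ and $u=(p,\xi)$, and put $x=1-p_j$ and $z=|\xi-a|/m$.

- A class $i$ in a group $j'\ne j$ has $D_{it}=2$ and $L_i(u)\ge2-2p_{j'}$. Together these classes contribute at most $2mx$ to the left side of (1).
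- A class $i=(j,a')$ has $D_{it}=|a-a'|/m$ and $L_i(u)\ge x+|\xi-a'|/m$. It contributes at most $(z-x)_+$.

The total is at most $m(2x+(z-x)_+)=mL_t(u)$, which proves (1).

For the smooth version, let $\xi$ range over the unit cube of dimension $\lceil\log_2m\rceil$, and identify the values $a$ with distinct vertices. Let $z\in[0,1]$ be the normalized $\ell_1$ distance from $\xi$ to $a$, which is affine on the cube. Take $z=0$ if $m=1$. Let $\mu\ge\max$ be a smooth convex function of two variables that equals their maximum when they differ by at least 1. Set
$$L_{(j,a)}=x+\varepsilon\mu(3x-1,z).$$
The same two estimates bound the left side of (1) by $m(1+3\varepsilon)x+m\varepsilon z$. Since $L_t(u)\ge x+\varepsilon z$, it suffices to choose $\varepsilon>0$ with $m(1+3\varepsilon)\le c$. ∎

## B Proof of Theorem 2

We average (4) over a random pair of classes. Lemma 2 bounds each term on the left from below, and Lemma 3 chooses the distribution.

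**Lemma 2.** *Let $s,t$ be independent with a positive distribution $\pi$ on $[k]$, and fix $i$. Suppose that $K:[k]\to\mathbb R$ satisfies*
$$\mathbb EK(s)=1,\qquad\mathbb EK(s)v_s=v_i,\qquad|K|\le r,\qquad\mathbb EK(s)^2=r\tau.$$
*Then, with $C=r+1+\tau$,*
$$\mathbb ED_{is}\le C\,\mathbb E\big(D_{it}-M_i^t(v_s)\big)_+.$$

*Proof.* Drop the index $i$ from $D$ and $M$, and put $h_{ts}=(\min\{D_t,D_s\}-M^t(v_s))_+$. Since $M^t(v_s)\le D_s$,
$$(D_t-M^t(v_s))_+=(D_t-D_s)_++h_{ts}.\tag{5}$$
Also $M^t(v_s)\ge D_s-(D_s-D_t)_+-h_{ts}$. Hence, for each $t$,
$$0\ge M^t(v_i)=\mathbb E_sK(s)M^t(v_s)\ge\mathbb E_s\big[K(s)D_s-K(s)_+(D_s-D_t)_+-rh_{ts}\big].$$

Build a probability vector $\beta\le(C/r)\pi$ by filling the indices to capacity in decreasing order of $D_t$. Averaging the last inequality with weights $\beta_t$ gives
$$\mathbb ED_s\le\mathbb E(1-K(s))D_s+\sum_t\beta_t\,\mathbb E_sK(s)_+(D_s-D_t)_++C\,\mathbb Eh_{ts}.\tag{6}$$

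For $\lambda\ge0$ let $B=\{s:D_s>\lambda\}$, $q=\pi(B)$ and $p=1-q$. We have $p>0$ because $i\notin B$. Levels with $q=0$ contribute nothing below, so assume $q>0$. By construction $\beta(B)=\min\{1,Cq/r\}$. Define $b,x,y$ by
$$b=\mathbb EK_+1_B,\qquad qx=\mathbb EK_-1_B,\qquad py=\mathbb EK1_{B^c}.$$
The first two terms on the right of (6) add up to $\int(q+qx-\beta(B)b)\,d\lambda$, while $\mathbb E(D_t-D_s)_+=\int pq\,d\lambda$. By (5), it suffices to prove
$$q+qx-\beta(B)b\le Cpq.\tag{7}$$
The assumptions on $K$ and Jensen's inequality give
$$x,y\le r,\qquad1+x=p(x+y)+b,\qquad qx^2+py^2\le r\tau.\tag{8}$$

If $\beta(B)=1$, the left side of (7) is $p(y-1)\le pr\le Cpq$. Otherwise, failure of (7) means
$$1+x>Cp+Cb/r.\tag{9}$$
With (8), this gives $x+y>C$. So both $x$ and $y$ exceed $\sigma:=1+\tau$. We contradict the last inequality of (8) in two cases.

*Case $y\le x$.* By (8), $q(x+y)=y-1+b\ge y-1$. Using also $(r-x)(r-y+1)\ge0$,
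$$qx^2+py^2=y^2+q(x+y)(x-y)\ge x(y-1)\ge r(x+y-1-r)>r\tau.$$

*Case $y>x$.* From $(r-x)(r-y)\ge0$ we get $xy\ge r(x+y-r)>r\sigma$. By (8) and (9),
$$p(x+y-r)=1+x-b-rp>(1+x)\sigma/C.$$
Therefore $p>r\sigma/(Cy)$, and so $p(x+y)>r\sigma/y$. It follows that
$$qx^2+py^2=x^2+p(x+y)(y-x)\ge r\sigma+x(x-r\sigma/y)>r\tau.\qquad∎$$

**Lemma 3.** *Put $\ell_i(\pi)=\sum_s\pi_sD_{is}$. If $L$ is $c$-asymmetric and $k>c+1$, there is a positive probability vector $\pi$ for which $\pi_i\ell_i(\pi)$ does not depend on $i$.*

*Proof.* On the simplex, $\ell_i$ vanishes only at the vertex $e_i$. Hence $\Phi_i(\pi)\propto\prod_{j\ne i}\ell_j(\pi)$ defines a continuous self-map of the simplex. It fixes the vertices. At every other point it is positive, with $\Phi_i\propto1/\ell_i$. As $\pi\to e_t$ with $\pi\ne e_t$, (3) gives
$$\frac{\ell_t(\Phi(\pi))}{\ell_t(\pi)}=\Phi_t(\pi)\sum_{s\ne t}\frac{D_{ts}}{\ell_s(\pi)}\longrightarrow\sum_{s\ne t}\frac{D_{ts}}{D_{st}}\ge\frac{k-1}c>1.$$
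So there is $\varepsilon_0>0$ with $\ell_t\circ\Phi\ge\ell_t$ on $\{\ell_t\le\varepsilon_0\}$. On the compact set $\{\ell_t\ge\varepsilon_0\}$, the function $\ell_t\circ\Phi$ is bounded away from zero.

For small $\varepsilon>0$, the nonempty compact convex set $\{\pi:\ell_t(\pi)\ge\varepsilon\ \forall t\}$ is therefore mapped into itself. It contains no vertex, and Brouwer's theorem gives the required fixed point. ∎

**Proof of Theorem 2.** We may assume $k>c+1$. Take $\pi$ from Lemma 3, with $\pi_i\ell_i=a>0$.

The vectors $(1,v_s)$ span a space of dimension $n\le d+1$. By Lewis (1978), there is a linear isomorphism $A$ from this space onto $\mathbb R^n$ such that the vectors $x_s=A(1,v_s)$, with norms $r_s=\|x_s\|_2$, satisfy
$$\sum_s\pi_s\,x_sx_s^\top/r_s=I_n.$$
This identity is the first-order condition for minimizing $\sum_s\pi_s\|A(1,v_s)\|_2-\log|\det A|$. Taking traces gives $\sum_s\pi_sr_s=n$.

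Put $K_i(s)=\langle x_i,x_s\rangle/r_s$. Then $\mathbb EK_i(s)x_s=x_i$ and $|K_i|\le r_i$. So Lemma 2 applies with $r=r_i$ and $\tau=\tau_i:=\mathbb EK_i(s)^2/r_i$. Moreover,
$$\sum_i\pi_i\tau_i=\sum_s\frac{\pi_s}{r_s^2}\,x_s^\top\Big(\sum_i\pi_i\frac{x_ix_i^\top}{r_i}\Big)x_s=1.$$
The constants $C_i=r_i+1+\tau_i$ thus satisfy $\sum_i\pi_iC_i=n+2\le d+3$. By (4), Lemma 2 and the Cauchy–Schwarz inequality,
$$cka=c\,\mathbb ED_{ts}\ge\sum_i\frac{\ell_i}{C_i}=a\sum_i\frac1{\pi_iC_i}\ge\frac{ak^2}{d+3}.\qquad∎$$

## C Proof of Theorem 3

Fan and Hoffman (1954) showed that an $N\times N$ matrix with unit diagonal and absolute column sums at most $c$ has rank at least $N/c$. We need a version with $\lfloor c\rfloor$ in place of $c$ that also survives a dense perturbation. Its proof adapts the maximal-volume argument behind Auerbach bases.

**Lemma 4.** *Let $m\ge1$ be an integer and $\delta>0$. Let $T=S+R$ be an $N\times N$ matrix such that, for all $i,j$,*
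$$S_{jj}=1,\qquad\sum_{i'\ne j}|S_{i'j}|\le m-\delta,\qquad|R_{ij}|\le\rho_i.$$
*Put $\rho=\sum_i\rho_i$. Then $N\le m\operatorname{rank}T+(2m\rho/\delta)^2$.*

*Proof.* By a limiting argument we may assume that all $\rho_i>0$. Let $x_i$ be the $i$-th row of $T$, and put $\tilde x_i=(x_i,\sqrt{\rho\rho_i}\,e_i)$ and $\eta=\delta/(2m)$. Let $\operatorname{vol}(B)$ be the volume of the parallelepiped spanned by $\{\tilde x_i:i\in B\}$, with $\operatorname{vol}(\emptyset)=1$. Choose disjoint sets $B_1,\dots,B_m\subseteq[N]$ that maximize
$$\prod_l\eta^{-|B_l|}\operatorname{vol}(B_l).$$

*The sets cover $[N]$.* Suppose that $j$ lies in none of them. Fix $l$ and write $\tilde x_j=\sum_{i\in B_l}\alpha_i\tilde x_i+\zeta$, where $\zeta$ is orthogonal to these $\tilde x_i$. Adding $j$ to $B_l$ does not increase the product, so $\|\zeta\|\le\eta$. Replacing $i$ by $j$ multiplies the volume by at least $|\alpha_i|$, so $|\alpha_i|\le1$.

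Put $z=e_j-\alpha$, so that $\zeta=\sum_iz_i\tilde x_i$. The first block of $\zeta$ has norm at least $|\sum_iz_iT_{ij}|$. The second has norm $(\rho\sum_i\rho_iz_i^2)^{1/2}\ge\sum_i\rho_i|z_i|$. Therefore
$$1-\sum_{i\in B_l}|S_{ij}|\le\sum_iz_iS_{ij}\le\Big|\sum_iz_iT_{ij}\Big|+\sum_i\rho_i|z_i|\le\sqrt2\,\eta.$$
Summing over $l$ gives $\delta\le\sqrt2\,m\eta<\delta$, a contradiction.

*Each set is nearly independent.* Removing $i$ from $B_l$ does not increase the product. So $\tilde x_i$ is at distance at least $\eta$ from the span of the other vectors of $B_l$. Let $Z_l$ be the space of vectors $z$ supported on $B_l$ with $\sum_jz_jx_j=0$. For $z\in Z_l$ and $i\in B_l$,
$$\eta^2z_i^2\le\Big\|\sum_jz_j\tilde x_j\Big\|^2=\rho\sum_j\rho_jz_j^2.$$
Let $(z^a)_a$ be an orthonormal basis of $Z_l$ for the inner product $\sum_j\rho_jz_jz_j'$. The functional $z\mapsto z_i$ has squared norm $\sum_a(z_i^a)^2\le\rho/\eta^2$. Hence
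$$\dim Z_l=\sum_{i\in B_l}\rho_i\sum_a(z^a_i)^2\le\frac\rho{\eta^2}\sum_{i\in B_l}\rho_i.$$
Summing $|B_l|\le\operatorname{rank}T+\dim Z_l$ over $l$ completes the proof. ∎

**Proof of Theorem 3.** Put $m=\lfloor c\rfloor$, $\kappa=2c^2$ and $\varepsilon=\delta/(8c\kappa)$. We may assume $k>100c^5/\delta$, since otherwise the bound is negative.

*Normalization.* Let $b_i=\frac1k\sum_sD_{is}$, and scale the loss so that $\max_ib_i=1$. By (3),
$$\sum_i|D_{it}-D_{is}|\le c(D_{ts}+D_{st})\le\kappa D_{ts}.$$
Averaging over $s$ gives
$$\sum_i|D_{it}-b_i|\le\kappa\qquad\text{for every }t.\tag{10}$$
So any two column sums of $D$ differ by at most $2\kappa$. By (3), the $t$-th column sum lies between $kb_t/c$ and $ckb_t$. Hence $ckb_t\ge k/c-2\kappa\ge k/(2c)$, which gives $b_t\ge1/\kappa$ for all $t$.

*Choice of tangent points.* Put $N_t=\sum_i(D_{it}-b_i)_+$. Let $H$ consist of the $\lceil\kappa/\varepsilon\rceil$ indices with the smallest values of $cb_t-N_t$, and let $\mathbb E_t$ denote the uniform average over $H$. Put $\rho_i=\mathbb E_t|D_{it}-b_i|$, so that $\sum_i\rho_i\le\kappa$. Then the set $I=\{s\notin H:\rho_s\le\varepsilon\}$ satisfies
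$$|I|\ge k-2\kappa/\varepsilon-1\ge k-65c^5/\delta.$$

*A matrix of low rank.* Let $P^t_{is}$ be the point nearest to $M_i^t(v_s)$ in the interval with endpoints $b_i$ and $D_{it}$. Define
$$S_{is}=\mathbb E_t\big[P^t_{is}-M_i^t(v_s)\big],\qquad R_{is}=\mathbb E_t\big[b_i-P^t_{is}\big].$$
Each row of $S+R$ is an affine function of $v_s$, so $\operatorname{rank}(S+R)\le d+1$. Clearly $|R_{is}|\le\rho_i$. Since $M_s^t(v_s)\le0$, we have $S_{ss}\ge b_s-\varepsilon\ge1/(2\kappa)$ for $s\in I$.

The distance from a number $M$ to the interval with endpoints $b$ and $D$ equals $(D-M)_++(M-b)_+-(D-b)_+$. Combine this with $M_i^t(v_s)\le D_{is}$ and (4). For $s\in I$ we obtain
$$\sum_i|S_{is}|\le\mathbb E_t[cD_{ts}+N_s-N_t]\le cb_s+c\,\mathbb E_t[D_{ts}-b_t]\le c(b_s+\varepsilon).$$
The second inequality uses the choice of $H$. The third uses (10) for column $s$ and $|H|\ge\kappa/\varepsilon$. Consequently,
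$$\frac{\sum_i|S_{is}|}{S_{ss}}\le c+4c\kappa\varepsilon=m+1-\frac\delta2.$$

Restrict to $I\times I$ and divide column $s$ by $S_{ss}$. Lemma 4 applies with $\delta/2$ in place of $\delta$ and with $\rho\le2\kappa^2$. It gives
$$|I|\le m(d+1)+1024\,m^2c^8/\delta^2.$$
Combining the two bounds on $|I|$ and dividing by $m$ proves the theorem. ∎

## D Proof of Theorem 4

**Part 1.** Let $u$ minimize $\sum_iL_i$ over the convex hull of the codewords. There are subgradients $g_i\in\partial L_i(u)$ with $\langle\sum_ig_i,v_t-u\rangle\ge0$ for all $t$.

The matrix $Y_{it}=\langle g_i,u-v_t\rangle$ has rank at most $d$ and nonpositive column sums. By convexity, $Y_{it}\ge L_i(u)-D_{it}$. So (1) gives
$$\sum_i|Y_{it}|\le2\sum_i(Y_{it})_-\le2cL_t(u)\le2cY_{tt}.$$
At least $k-1$ indices have $v_t\ne u$, and hence $Y_{tt}>0$. Restrict to these, normalize the columns, and apply Lemma 4 with $R=0$ and $m=\lfloor2c\rfloor$.

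**Part 2.** Suppose that $d\le k-2$. By Radon's theorem there are probability vectors $\alpha,\beta$ with disjoint supports $A,B$ and a point $u=\sum_t\alpha_tv_t=\sum_s\beta_sv_s$. Let $t\sim\alpha$ and $s\sim\beta$ be independent. By convexity,
$$a_i:=\mathbb ED_{it}-L_i(u)\ge0,\qquad b_i:=\mathbb ED_{is}-L_i(u)\ge0.$$

Average (1) over $t$, using $\mathbb EX_+=\mathbb EX+\mathbb EX_-$. A term $i\in A$ is at least $\alpha_iL_i(u)$, from the event $t=i$. A term $i\in B$ is at least $a_i$. Thus
$$c\,\mathbb EL_t(u)\ge\mathbb EL_t(u)+\sum_{i\in B}a_i.$$

Next average (3) over $t$ and $s$. A term $i\in A$ is at least $-b_i+\alpha_i\mathbb ED_{is}$, by the same identity. A term $i\in B$ is at least $\beta_i\mathbb ED_{it}$, from the event $s=i$. Thus
$$c\,\mathbb ED_{ts}\ge\mathbb ED_{ts}+\mathbb ED_{st}-\sum_{i\in A}b_i.$$

Put
$$\Lambda=\mathbb EL_t(u)+\mathbb EL_s(u),\qquad\Delta=\mathbb ED_{ts}+\mathbb ED_{st}>0,\qquad E=\sum_{i\in A}b_i+\sum_{i\in B}a_i.$$
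Adding to each inequality its version with $A$ and $B$ exchanged yields
$$(2-c)\Delta\le E\le(c-1)\Lambda.$$
If $c\le3/2$, this forces $E>0$ and $\Delta\le\Lambda$. But $\Delta-\Lambda=\sum_{i\in A}\alpha_ib_i+\sum_{i\in B}\beta_ia_i$ is positive when $E>0$, a contradiction. MAE gives the matching upper bound.

**Part 3.** By monotonicity in $c$ we may assume $c<2$. Let $q,h\ge2$ be integers satisfying
$$(q-1)(2-c)\le(c-1)\lambda,\qquad\text{where }\lambda=1-(2-c)/h.\tag{11}$$

A *block* consists of $q$ simplices with $h$ vertices each. They share a barycentre and span mutually orthogonal subspaces through it. Place $g$ blocks in affinely independent subspaces. This gives $gqh$ codewords in dimension $g(q(h-1)+1)-1$. Let $\mathcal C$ be their convex hull.

Put $\nu=(c-1)/(h-1)$, so that $\lambda=(h-1)(1+\nu)/h$. Let $D_{ii}=0$, let $D_{is}=1+\nu$ for distinct vertices of one simplex, and let $D_{is}=1$ otherwise. Define
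$$L_i(u)=\min\Big\{\sum_s\alpha_sD_{is}:\ \alpha\text{ a probability vector},\ \sum_s\alpha_sv_s=u\Big\}.$$
This function is convex and polyhedral, so it extends to a finite convex function on the whole space. It satisfies $L_i(v_s)=D_{is}$ and vanishes on $\mathcal C$ only at $v_i$. It equals $\lambda$ at the barycentre of its own block and $1$ at the other barycentres.

Two representations of $u$ differ only by moving uniformly spread mass between simplices of the same block. Extracting all such mass writes $u$ as a mixture of codewords and barycentres. Every $L_i(u)$ is the same mixture of the values of $L_i$ at those points. It therefore suffices to check (1) there.

| Point $u\neq v_t$ | Left side of (1) | Right side of (1) |
|---|---|---|
| Codeword in the simplex of $t$ | $1+\nu$ | $c(1+\nu)$ |
| Any other codeword | $1+(h-1)\nu=c$ | $c$ |
| Barycentre of the block of $t$ | $\lambda+(q-1)(2-c)$ | $c\lambda$ |
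| Any other barycentre | $c-1+q(2-c)$ | $c$ |

The last two rows hold by (11) and $\lambda\le1$. Deleting classes preserves (1), so
$$\limsup_{k\to\infty}\frac{d_{\rm cvx}(k,c)}k\le1-\frac{q-1}{qh}.$$
For any $c>3/2$, (11) holds with $q=2$ and large $h$. For $h=2$ and any $q$, it holds when $c$ is close enough to 2, and the bound is then $\frac12+\frac1{2q}$. ∎

## E Proofs of Theorems 5 and 6

**Proof of Theorem 5.** For $1\le j\le k-1$, put $a_j=\cos((j-\frac12)\theta)>0$ and $b_j=\sin(j\theta)>0$. Since $c_k=1/(2\sin\frac\theta2)$ and $(k-\frac12)\theta=\frac\pi2$, telescoping gives
$$\sum_{l\le j}a_l=c_kb_j,\qquad\sum_{l\ge j}b_l=c_ka_j.\tag{12}$$
For the stated loss and $u>t$, only classes $i>t$ contribute to (1), each at most $b_{i-1}(u-t)$. By (12), the total is at most $c_kL_t(u)$. The case $u<t$ is symmetric.

Conversely, take any $c$-asymmetric convex loss on a line, and order the codewords as $v_1<\dots<v_k$. Put
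$$a_j'=\frac{D_{j,j+1}}{v_{j+1}-v_j}>0,\qquad b_j'=\frac{D_{j+1,j}}{v_{j+1}-v_j}>0.$$
By convexity, the average slope of $L_l$ on $[v_j,v_{j+1}]$ is at least $a_l'$ for $l\le j$. That of $L_{l+1}$ is at most $-b_l'$ for $l\ge j$. Applying (3) to the pair $j,j+1$ in both orders gives
$$ca_j'\ge\sum_{l\ge j}b_l',\qquad cb_j'\ge\sum_{l\le j}a_l'.$$
Multiply these by $a_j$ and $b_j$ respectively, and sum over $j$. By (12),
$$c\sum_j(a_ja_j'+b_jb_j')\ge c_k\sum_j(a_ja_j'+b_jb_j').\qquad∎$$

**Proof of Theorem 6.** We encode a tournament among the labels (compare Beygelzimer et al., 2009) in one convex loss. Each round is defined given the earlier ones, as in conditional elicitation (see Frongillo and Kash, 2021). By deleting classes afterwards, we may assume $k=1+d(q-1)$. Name the classes $0$ and $(j,a)$, where $j\in[d]$ and $2\le a\le q$.

*One round.* Let $\phi_1,\dots,\phi_q$ be smooth convex uniform approximations of the losses in Theorem 5 for $q$ classes. Since $c>c_q$, the last inequality of Lemma 1 shows that the following holds for close enough approximations and small $\lambda>0$.

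(∗) If $\omega_a=1$, $\omega_{a'}\in[0,1/c]$ for $a'\ne a$, and $0\le\Lambda\le k\lambda$, then every minimizer of $\sum_{a'}\omega_{a'}\phi_{a'}(\xi)+\Lambda\xi^2$ on $[1,q]$ is within $1/4$ of $a$.

*The loss.* Let $(\chi_a)$ be a smooth partition of unity on $\mathbb R$ with $\chi_a=1$ on $[a-\frac13,a+\frac13]$. For $u\in\mathbb R^d$, define probability vectors on the classes by $h^0=e_0$ and
$$p^{j,1}=h^{j-1},\qquad p^{j,a}=e_{(j,a)}\ \ (a\ge2),\qquad h^j=\sum_a\chi_a(u_j)\,p^{j,a}.$$
On $\mathcal C=[1,q]^d$, set
$$L_i(u)=\sum_{j=1}^d\varepsilon^j\Big[\lambda u_j^2+\sum_ap_i^{j,a}\phi_a(u_j)\Big],\qquad\psi(u)=\arg\max_ih_i^d(u),$$
with ties broken arbitrarily.

*Convexity.* The $j$-th bracket depends only on $u_1,\dots,u_j$, and its second derivative in $u_j$ is at least $2\lambda$. Divide the $(j,j')$ entry of the Hessian of $L_i$ by $\varepsilon^{(j+j')/2}$. The off-diagonal entries become $O(\sqrt\varepsilon)$, and the diagonal entries are at least $2\lambda-O(\varepsilon)$, uniformly on a bounded neighbourhood of $\mathcal C$. So every $L_i$ is strictly convex there for small $\varepsilon$.

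*Calibration.* Fix $t$ and consider the compact set of weights with $w_t=1$ and $0\le w_i\le1/c$ for $i\neq t$. Take any sequence $\varepsilon\to0$ along which such weights converge to $w$ and the corresponding minimizers converge to $u^*$. Vary coordinate $j$ alone, divide by $\varepsilon^j$, and pass to the limit. This shows that $u_j^*$ minimizes
$$\xi\mapsto\lambda\Big(\sum_iw_i\Big)\xi^2+\sum_a\langle w,p^{j,a}(u^*)\rangle\,\phi_a(\xi).$$
For fixed $j$, the vectors $p^{j,a}$ have disjoint supports. So if $p^{j,a}=e_t$ near $u^*$, then (∗) gives $|u_j^*-a|\le1/4$, and $h^j=e_t$ near $u^*$. By induction from the round in which $t$ enters, $\psi=t$ near $u^*$.

By compactness, one sufficiently small $\varepsilon$ makes $\psi=t$ on a neighbourhood of the unique minimizer, for every $t$ and all such $w$. Since $\mathcal C$ is compact, the loss is $c$-calibrated. ∎
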